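# The Exact Local Current Reserve for Voltage-Constrained AC Microgrids with Inductive Lines of Equal R/L Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much current an inverter must hold in reserve to keep its bus voltage in a tube of radius $\rho$ around a nominal trajectory. The inverters are ideal current sources with output capacitors, the load current deviations are bounded, and the lines are dynamic with a common $R/L$ ratio. An explicit reserve is derived from the capacitance $C$ of a bus and the sum $\kappa$ of its inverse line inductances. For nominal initial line currents and vanishing losses, it equals $\frac{2}{\sqrt3}\rho\sqrt{\kappa C}$. With any larger reserve, a static, Lipschitz, decentralized barrier controller enforces the voltage and current limits on every meshed network, without measuring the load. With any smaller reserve, and sufficiently slow neighbouring buses, even a centralized controller that knows the future loads fails. The formula is therefore the least safe local sizing rule among those that grow sublinearly in $C$. For constant power loads, the load term is enclosed between explicit bounds. We also show that no finite voltage overshoot lowers the lossless constant below $1/2$, and that no multiple of $\rho\sqrt{\kappa C}$ suffices on all networks with two different $R/L$ ratios.

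## I. Literature Review

A grid-forming inverter must keep its voltage within a band while its current stays below a hard limit. In a Microgrid it must do so from local measurements, under fluctuating constant power loads (CPLs), and without knowing the rest of the network. This raises a question that comes before controller tuning: how much current does the task require, and does decentralization increase the requirement?

Michos and Konstantopoulos [1] split the voltage into a nominal trajectory and an error. Using a control barrier function (CBF), they give a sufficient proportional gain for confining the error to a tube. Their analysis treats the lines as static and leaves bounds on the injected current to future work. These two points are connected. An inductive line stores energy while the voltages at its ends differ, and a current-limited inverter may be unable to absorb that energy when its voltage reaches the edge of the tube.

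Decentralized stability with dynamic lines can be certified by passivity [2] or by more general frequency-domain conditions [3], but these do not enforce pointwise limits. CBFs [4] address such limits directly. Distributed barrier certificates for inverter networks are computed in [5]. Decentralized voltage safety of DC Microgrids under finite-energy disturbances is established in [6], and voltage regulation is combined with current limiting for a grid-connected inverter in [7]. These results give sufficient conditions. To the best of our knowledge, none determines the least current for which a voltage tube can be enforced over inductive lines.

This paper answers that question for local sizing rules. Its contributions are as follows.

- **C1:** For lines with a common $R/L$ ratio, we derive the explicit reserve (6). Every larger reserve admits a static decentralized CBF controller that enforces both limits on any topology. It also drives the error exponentially into an arbitrarily small prescribed neighbourhood of zero (Theorem 1).
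- **C2:** A smaller reserve fails for every controller when the neighbouring buses are slow (Theorem 2). Thus (6) is the least safe local rule under a mild growth condition, and neither communication nor load forecasts can lower it (Corollary 1).
- **C3:** For lightly damped lines, a reserve of the same order remains necessary with identical buses and any finite permitted overshoot (Theorem 3). The common ratio cannot be dropped from C1. For equal capacitors and a common reserve, however, the answer is determined within a factor of two for arbitrary ratios (Proposition 2).

Several ingredients are classical. The surge admittance is the usual current scale of an LC transient [8], and switching surfaces made of natural trajectories are used in converter control [9]. We treat the neighbours as bounded opponents, as in assume-guarantee reasoning [10] and differential games [11], and we use a set-induced Lyapunov function [12]. The main step is to solve the resulting scalar game exactly and transfer its solution to the d-q plane without loss. The transfer uses the fact that a disc is an average of segments [13].

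Sections II and III give the model and the objectives. Section IV constructs the barrier, and Section V analyses the closed-loop network. Section VI proves the lower bounds. Section VII gives an example, and Section VIII concludes.

## II. Preliminaries

### A. Notation

Vectors in $\mathbb R^2$ are identified with complex numbers, with imaginary unit $\mathrm j$ and conjugation $(\cdot)^*$. The Euclidean inner product and norm are $p\cdot x$ and $|x|$. The closed unit disc is $\mathbb B$, the Minkowski sum is $\oplus$, and $r_+=\max\{r,0\}$. We set $\operatorname{sign}0=1$.

Every finite, convex, positively homogeneous function $\sigma$ is the support function of a compact convex set. The points of this set that maximize a linear functional are the subgradients of $\sigma$ at that functional.

### B. Network Modelling

Consider a finite undirected network without isolated buses. As in [1], each inverter is a controllable current source in parallel with a capacitor $C_i>0$. Retaining the line dynamics, the model in a frame rotating at $\omega_g$ is

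$$
\begin{aligned}
C_i\dot v_i&=I_{\mathrm{inj},i}-\mathrm j\omega_gC_iv_i-\sum_{k\sim i}\iota_{ik}-g(v_i,S_i),\\
L_{ik}\dot\iota_{ik}&=-(R_{ik}+\mathrm j\omega_gL_{ik})\iota_{ik}+v_i-v_k .
\end{aligned}\tag{1}
$$

Here $\iota_{ik}=-\iota_{ki}$ is a line current, $S_i=P_i+\mathrm jQ_i$ is the demand, and $g(v,S)=\frac23(S/v)^*$ is the CPL current. Define

$$
\kappa_i=\sum_{k\sim i}\frac1{L_{ik}} .
$$

**Assumption 1.** There is $a>0$ such that $R_{ik}/L_{ik}=a$ for every line.

This holds, for example, when one cable type is used with arbitrary lengths. It is in force everywhere except in Proposition 2.

## III. Problem Formulation

### A. Derivation of the error dynamics

Fix a nominal solution $(z_i,\bar\iota_{ik})$ of (1), with input $\bar I_{\mathrm{inj},i}$ and demand $\bar S_i$. It may be an equilibrium or a planned transition. Set

$$
e_i=v_i-z_i,\qquad u_i=I_{\mathrm{inj},i}-\bar I_{\mathrm{inj},i},
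$$

$$
J_i=-\sum_{k\sim i}(\iota_{ik}-\bar\iota_{ik}),\qquad d_i=g(v_i,S_i)-g(z_i,\bar S_i).
$$

Thus $J_i$ is the error in the net current that the lines feed into bus $i$. Multiplying these four signals by $\exp(\mathrm j\omega_gt)$ preserves their norms and removes the rotation. Keeping the same symbols, we obtain

$$
C_i\dot e_i=J_i+u_i-d_i,\qquad 
\dot J_i=-aJ_i+\sum_{k\sim i}\frac{e_k-e_i}{L_{ik}} .\tag{2}
$$

**Assumption 2.** Each $d_i$ is an arbitrary measurable signal with $|d_i(t)|\le D_i$.

Corollary 2 translates this assumption into bounds on the power demand.

### B. Control Objectives

Fix $\rho>0$ and $I_0\ge0$. An initial state is *admissible* if $|e_i(0)|\le\rho$ and $|J_i(0)|\le I_0$ for all $i$. For every admissible initial state and load, we require:

1. **Current limit:** $|u_i(t)|\le U_i$ for all $i$ and $t\ge0$.
2. **Voltage tube:** $|e_i(t)|\le\rho$ for all $i$ and $t\ge0$.
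3. **Regulation:** each $e_i$ enters a prescribed neighbourhood of zero at an exponential rate.

The limit $U_i$ applies to the feedback current, so the total injection is at most $|\bar I_{\mathrm{inj},i}|+U_i$. We call $U_i-D_i$ the *reserve* of bus $i$.

Introduce the local quantities

$$
Y_i=\sqrt{\kappa_iC_i},\qquad \Omega_i=\sqrt{\kappa_i/C_i},\qquad 
\zeta_i=\frac a{2\Omega_i},\qquad \beta_i=\frac{I_0}{\rho Y_i}.
$$

Let $x_i=e_i/\rho$ and $y_i=J_i/(\rho Y_i)$, and let a hat denote division of a current by $\rho Y_i$. In the local time $\tau=\Omega_it$, and omitting the index, (2) becomes

$$
x'=y+\hat u-\hat d,\qquad y'=w-x-2\zeta y ,\tag{3}
$$

where $w_i=\sum_{k\sim i}x_k/(\kappa_iL_{ik})$ is a convex combination of the neighbouring errors.

Let $\varphi$ solve $\varphi''+2\zeta\varphi'+\varphi=0$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Put

$$
\psi=-\varphi',\qquad \Phi(\tau)=\int_0^\tau|\varphi(s)|\,ds .
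$$

The solution of (3) satisfies

$$
x(\tau)=\varphi(\tau)x(0)+\psi(\tau)y(0)
+\int_0^\tau\Big[\varphi(\tau-s)(\hat u-\hat d)(s)+\psi(\tau-s)w(s)\Big]ds.\tag{4}
$$

Let $T=\pi/\sqrt{1-\zeta^2}$ if $\zeta<1$, and $T=\infty$ otherwise. Then $\psi>0$ on $(0,T)$. Define

$$
h(\zeta,\beta)=\sup_{0<\tau<T}\frac{|\varphi(\tau)|-\varphi(\tau)+\beta\psi(\tau)}{\Phi(\tau)} .\tag{5}
$$

The reserve that will be shown to be exact is

$$
\boxed{H_i=\rho\sqrt{\kappa_iC_i}\;h(\zeta_i,\beta_i).}\tag{6}
$$

## IV. Construction of an Optimal Control Barrier Function

We first record the properties of $h$. We then solve the scalar version of (3), transfer the solution to the plane, and smooth it.

The differential equation for $\varphi$ gives

$$
\psi'=\varphi-2\zeta\psi,\qquad \int_0^\tau\varphi=\psi(\tau)+2\zeta\big(1-\varphi(\tau)\big).\tag{7}
$$

In particular, $\psi\le\Phi$ on $(0,T)$. If $\zeta<1$, then $\varphi$ decreases on $[0,T]$ from $1$ to $-e^{-\zeta T}$. We denote its zero in this interval by $\tau_1$.

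**Lemma 1.** *The function $h$ is continuous on $[0,\infty)^2$ and satisfies $h\ge\beta$. It is positive for $\zeta<1$ and equals $\beta$ for $\zeta\ge1$. Moreover,*

$$
h(0,\beta)=\frac{\beta+2\sqrt{\beta^2+3}}3 .\tag{8}
$$

*Proof.* We have $0<\psi/\Phi\le1$, with limit $1$ as $\tau\downarrow0$. Hence $h\ge\beta$, and $h$ is 1-Lipschitz in $\beta$. If $\zeta\ge1$, then $\varphi>0$, so $h=\beta$.

If $\zeta<1$, then $h$ is the larger of $\beta$ and the maximum of the quotient in (5) over $[\tau_1,T]$. This maximum is positive and continuous in $\zeta$. By (7), $\Phi(\tau_1)\ge2\zeta$. Therefore $h-\beta\le e^{-\zeta T}/\zeta$, which tends to zero as $\zeta\uparrow1$.

For $\zeta=0$, the quotient is at most $h$ on $[\pi/2,\pi]$ exactly when $-2\cos\tau+(\beta+h)\sin\tau\le2h$ there. This means $4+(\beta+h)^2\le4h^2$. The least nonnegative solution is (8), and it exceeds $\beta$. ∎

Call a compact convex set $\mathcal K\subset\mathbb R^m\times\mathbb R^m$ *$(\zeta,h)$-invariant* if

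$$
p\cdot y-q\cdot(x+2\zeta y)+|q|\le h|p|\tag{9}
$$

whenever $(x,y)$ maximizes $p\cdot x+q\cdot y$ over $\mathcal K$. The left side is the outward velocity of (3), without input or load, under the worst $|w|\le1$. The right side is what a reserve $h$ can cancel.

**Lemma 2 (Scalar barrier).** *Let $0\le\zeta<1$, $\beta\ge0$ and $h=h(\zeta,\beta)$. There is a centrally symmetric $(\zeta,h)$-invariant set $\mathcal K_1\subset\mathbb R\times\mathbb R$ such that*

$$
[-1,1]\times[-\beta,\beta]\subset\mathcal K_1\subset[-1,1]\times\mathbb R .
$$

*Proof.* We construct the support function of $\mathcal K_1$.

*Step 1: definition.* Let $N=2\varphi+h\Phi$. On $(0,\tau_1]$ we have $N\ge h\psi$. On $[\tau_1,T]$, (5) gives $N\ge\beta\psi\ge0$. Since $N'(T)=h|\varphi(T)|>0$, it follows that $N(T)>0$. Also $N(0)=2$.

Thus $N/\psi$ tends to infinity at both ends of $(0,T)$. It attains a minimum $y_\star$ at some $\tau_\star$, and

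$$
y_\star\ge\beta,\qquad y_\star\ge h\ \text{ if }\ \tau_\star\le\tau_1 .\tag{10}
$$

Define

$$
F(\tau)=\begin{cases}\varphi(\tau)+h\Phi(\tau),&0\le\tau\le\tau_\star,\\ -\varphi(\tau)+y_\star\psi(\tau),&\tau_\star\le\tau\le T.\end{cases}\tag{11}
$$

The two expressions differ by $N-y_\star\psi$, which is $C^1$, nonnegative, and zero at $\tau_\star$. Hence $F$ is $C^1$.

The curve $\ell=(\varphi,\psi)$ satisfies $\det(\ell,\ell')=e^{-2\zeta\tau}>0$. On $[0,T]$ it therefore turns monotonically from the positive to the negative horizontal axis. Since $F(0)=1$ and $F(T)=|\varphi(T)|$, the formula

$$
\sigma(\pm r\ell(\tau))=rF(\tau),\qquad r\ge0,
$$

defines a continuous, even, positively homogeneous function on $\mathbb R^2$. It is $C^1$ off the horizontal axis.

*Step 2: convexity.* Where $\sigma$ is twice differentiable, its Hessian annihilates $\ell$. Using $\ell''=-2\zeta\ell'-\ell$, we get

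$$
\ell'^{\top}\nabla^2\sigma(\ell)\,\ell'=F''+2\zeta F'+F .
$$

By (7), the right side equals

- $2\zeta h$ for $0<\tau<\min\{\tau_1,\tau_\star\}$;
- $2h(\zeta+\psi(\tau_1))$ for $\tau_1<\tau<\tau_\star$;
- $0$ for $\tau_\star<\tau<T$.

So the Hessian is positive semidefinite in each sector. At the positive horizontal axis, the gradient tends to $(1,-y_\star)$ from below and to $(1,h)$ from above. The normal derivative thus jumps upwards, and the same holds on the negative axis by symmetry. It follows that $\sigma$ is convex along every line that misses the origin. By continuity, it is convex.

Let $\mathcal K_1$ have support function $\sigma$. Its face in direction $(1,0)$ is $\{1\}\times[-y_\star,h]$. Symmetry, (10) and $h\ge\beta$ give the stated inclusions.

*Step 3: invariance.* For $(p,q)=(1,0)$, condition (9) reads $y\le h$, which holds on that face. By symmetry and homogeneity, it remains to consider $(p,q)=\ell(\tau)$ with $0<\tau<T$.

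The maximizer is then $\nabla\sigma(\ell)$, and $\ell'=(-q,\,p-2\zeta q)$. Hence (9) is equivalent to

$$
F'+\psi\le h|\varphi| .
$$

This is an equality for $\tau\le\tau_\star$. For $\tau\ge\tau_\star$, put $r=\varphi/\psi$, which decreases with $\tau$. Then

$$
\frac{h|\varphi|-\psi-F'}{\psi}=h|r|-y_\star r+2\zeta y_\star-2 .
$$

The right side vanishes at $r(\tau_\star)$. It is nonincreasing in $r$ on $(-\infty,0]$. If $r(\tau_\star)>0$, it is nonincreasing on all of $\mathbb R$, by (10). In either case it is nonnegative for $r\le r(\tau_\star)$. ∎

Applying Lemma 2 to each coordinate would give square voltage and current constraints. The next lemma obtains discs with the same constant.

**Lemma 3 (Transfer to the d-q plane).** *Under the hypotheses of Lemma 2, there is a $(\zeta,h)$-invariant set $\mathcal K\subset\mathbb R^2\times\mathbb R^2$ such that*

$$
\mathbb B\times\beta\mathbb B\subset\mathcal K\subset\mathbb B\times\mathbb R^2 .
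$$

*It is unchanged by simultaneous rotation of $x$ and $y$.*

*Proof.* Let $n_\vartheta=(\cos\vartheta,\sin\vartheta)$. For every $p\in\mathbb R^2$,

$$
\frac14\int_0^{2\pi}|n_\vartheta\cdot p|\,d\vartheta=|p|,\qquad 
\frac14\int_0^{2\pi}|p|\operatorname{sign}(n_\vartheta\cdot p)\,n_\vartheta\,d\vartheta=p .\tag{12}
$$

Define

$$
\mathcal K=\Big\{\frac14\int_0^{2\pi}(x_\vartheta n_\vartheta,\ y_\vartheta n_\vartheta)\,d\vartheta\ :\ \vartheta\mapsto(x_\vartheta,y_\vartheta)\in\mathcal K_1\text{ measurable}\Big\}.\tag{13}
$$

This set is convex and rotation invariant. It is compact because the measurable functions with values in $\mathcal K_1$ form a weak-star compact set. The first identity in (12) gives the outer inclusion, and the second gives the inner one.

Suppose that a point of (13) maximizes $(p,q)$. The scalar problems admit a measurable choice of maximizers, since $\sigma$ is $C^1$ off one line. Consequently $(x_\vartheta,y_\vartheta)$ must maximize $(n_\vartheta\cdot p,\ n_\vartheta\cdot q)$ over $\mathcal K_1$ for almost every $\vartheta$. Lemma 2 gives

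$$
(n_\vartheta\cdot p)\,y_\vartheta-(n_\vartheta\cdot q)(x_\vartheta+2\zeta y_\vartheta)+|n_\vartheta\cdot q|\le h\,|n_\vartheta\cdot p| .
$$

Integrating and using (12) proves (9). ∎

Any surplus over $h$ can now be exchanged for a differentiable barrier with a strict decay rate.

**Proposition 1 (Control barrier function).** *Let $\zeta>0$, $\beta\ge0$ and $\mu>h(\zeta,\beta)$. There are $\lambda>0$ and a norm $V$ on $\mathbb R^2\times\mathbb R^2$, invariant under simultaneous rotations, such that:*

*(a) $V^2$ has a globally Lipschitz gradient;*

*(b) $|x|\le V(x,y)$, and $V\le1$ on $\mathbb B\times\beta\mathbb B$;*

*(c) for $(x,y)\ne0$ and $(p,q)=\nabla V(x,y)$,*

$$
p\cdot y-q\cdot(x+2\zeta y)+|q|V\le(\mu|p|-\lambda)V .\tag{14}
$$

*Proof.* By Lemma 1, we can choose $0\le\zeta'<\min\{\zeta,1\}$, $\beta'>\beta$ and $0<\lambda\le\zeta-\zeta'$ such that $h'=h(\zeta',\beta')$ satisfies $h'+2\lambda\le\mu$. Let $\mathcal K$ be the set of Lemma 3 for $(\zeta',\beta')$, and let $E$ be the unit ball of $\mathbb R^4$. Put

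$$
\varepsilon=\min\Big\{\frac12,\ 1-\frac\beta{\beta'},\ \frac{\lambda\beta'}4\Big\},\qquad 
\mathcal S=(1-\varepsilon)\mathcal K\oplus\varepsilon E .\tag{15}
$$

Let $V$ be the norm with unit ball $\mathcal S$. Property (b) follows from

$$
\mathbb B\times(1-\varepsilon)\beta'\mathbb B\subset\mathcal S\subset\mathbb B\times\mathbb R^2.\tag{16}
$$

At $\xi\in\partial\mathcal S$, the unique unit normal is $\nu=(\xi-\Pi\xi)/\varepsilon$, where $\Pi$ is the projection onto $(1-\varepsilon)\mathcal K$. This normal is Lipschitz in $\xi$, and $\nu\cdot\xi\ge\varepsilon$. Hence $\nabla V=\nu/(\nu\cdot\xi)$ is Lipschitz on $\partial\mathcal S$. Homogeneity gives (a).

It suffices to prove (c) on $\partial\mathcal S$. There $(x,y)$ maximizes $(p,q)$ over $\mathcal S$, with $p\cdot x+q\cdot y=1$. By (16), $|p|\le1$ and $|q|\le2/\beta'$.

The point $(x,y)$ equals $1-\varepsilon$ times a maximizer over $\mathcal K$, plus $\varepsilon(p,q)/|(p,q)|$. The second summand contributes a nonpositive amount to $p\cdot y-q\cdot(x+2\zeta'y)$. Applying (9) to the first gives

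$$
p\cdot y-q\cdot(x+2\zeta'y)+|q|\le h'|p|+\varepsilon|q|\le h'|p|+\lambda .
$$

Moreover, $q\cdot y=1-p\cdot x\ge1-|p|\ge0$, so

$$
-2(\zeta-\zeta')\,q\cdot y\le-2\lambda(1-|p|).
$$

Adding the last two inequalities proves (14). ∎

The CBF is $b=1-V$. Unlike the barrier in [1], it depends on the net line current as well as the voltage.

## V. Boundedness and Regulation of the Network

Suppose that $U_i>D_i+H_i$ at every bus. Choose $\mu_i$ with $h(\zeta_i,\beta_i)<\mu_i<\hat U_i-\hat D_i$, and take $V_i$ and $\lambda_i$ from Proposition 1. For a desired accuracy $\delta\in(0,1)$, define

$$
u_i=-U_i\frac{\chi_i}{\sqrt{|\chi_i|^2+\eta_i^2}},\qquad 
\chi_i=\tfrac12\nabla_x(V_i^2)(x_i,y_i),\qquad 
\eta_i=\frac{\lambda_i\delta^2}{2\hat U_i}.\tag{17}
$$

This law is static and globally Lipschitz, and it uses only $e_i$ and $J_i$. By rotation invariance, it has the same form in the d-q frame.

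**Theorem 1 (Sufficiency).** *Let Assumptions 1 and 2 hold, and let $U_i>D_i+H_i$ for all $i$. Under (17), the set $\{V_i\le1\text{ for all }i\}$ is positively invariant and contains every admissible initial state. Every solution starting in it satisfies*

$$
|u_i(t)|\le U_i,\qquad |e_i(t)|\le\rho\max\{\delta,e^{-\gamma t}\}\qquad(t\ge0),
$$

*where $\gamma=\frac12\min_i\lambda_i\Omega_i$.*

*Proof.* The closed loop is globally Lipschitz in the state, so solutions are unique and global. The current bound is immediate from (17).

Let $W=\max_iV_i$ and $W_0=\min_i(\hat U_i-\hat D_i)/\mu_i>1$. Suppose that $\delta\le W\le W_0$, and consider a bus with $V_i=W$. Proposition 1(b) gives $|w_i|\le W$.

Omit the index and write $(p,q)=\nabla V$, so that $\chi=Wp$. The inequality $s^2/\sqrt{s^2+\eta^2}\ge s-\eta$, valid for $s\ge0$, gives

$$
p\cdot\hat u\le-\hat U|p|+\hat U\eta/W .
$$

Together with (3) and (14), this yields

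$$
\frac{dV}{d\tau}\le(\mu W+\hat D-\hat U)|p|-\lambda W+\frac{\lambda\delta^2}{2W}\le-\frac\lambda2W .
$$

The function $W$ is locally absolutely continuous. At almost every time, its derivative equals that of a maximizing $V_i$. Hence $\dot W\le-\gamma W$ almost everywhere on $\{\delta\le W\le W_0\}$.

If $W(0)\le1$, it follows that $W(t)\le\max\{\delta,e^{-\gamma t}\}$. Proposition 1(b) completes the proof. ∎

**Algorithm (Control design at bus $i$).**

1. Compute $H_i$ from (5) and (6), and select $U_i>D_i+H_i$.
2. Select $\mu_i$, and then $\zeta',\beta',\lambda$ as in Proposition 1.
3. Construct $V_i$ from (11), (13) and (15).
4. Select $\delta$ and apply (17).

Beyond the common constants $a,\rho,I_0,\delta$ and its own nominal signals, a bus needs only $C_i,\kappa_i,D_i,U_i$. The decay rate depends on these local data and not on the number of buses.

## VI. Necessity of the Reserve

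In this section the input may be any measurable signal with $|u_i|\le U_i$. It may be chosen with knowledge of the whole network, the initial state and all future loads.

### A. Exactness of the local rule

**Theorem 2 (Necessity).** *Let Assumptions 1 and 2 hold, and suppose that $U_i<D_i+H_i$ at one bus. There is $\varepsilon>0$, depending only on the normalized data of that bus, with the following property. If every neighbour $k$ satisfies*

$$
(U_k-D_k)_++I_0+\rho\kappa_k/\Omega_i\le\varepsilon\rho\,\Omega_iC_k ,\tag{18}
$$

*then, for some admissible initial state and load, no input achieves Objectives 1 and 2.*

Condition (18) says that the neighbours move slowly on the time scale of bus $i$. It places no restriction on the topology.

*Proof.* Unindexed quantities refer to bus $i$. By (5), there is $\tau_0\in(0,T)$ such that

$$
\Gamma=|\varphi(\tau_0)|-\varphi(\tau_0)+\beta\psi(\tau_0)-(\hat U-\hat D)\Phi(\tau_0)>0 .
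$$

Fix a unit vector $n$. Set $e_i(0)=\rho\operatorname{sign}(\varphi(\tau_0))\,n$, and set $e_k(0)=\rho n$ at every other bus. Let one line initially carry the current error $I_0n$ into bus $i$, with zero error on all other lines. This state is admissible. In the local time of bus $i$, choose the loads on $[0,\tau_0]$ as

$$
d_i(\tau)=-D_i\operatorname{sign}\big(\varphi(\tau_0-\tau)\big)\,n,\qquad d_k=-D_kn\quad(k\ne i).
$$

Suppose that some input achieves Objectives 1 and 2. Then (2) gives

$$
|J_k(t)|\le I_0+2\rho\kappa_kt,\qquad C_k\,n\cdot\dot e_k\ge-(U_k-D_k)_+-|J_k|
$$

at each neighbour. By (18), $n\cdot w\ge1-\varepsilon(\tau_0+\tau_0^2)$ on $[0,\tau_0]$.

On this interval $\psi\ge0$, and its integral is $1-\varphi(\tau_0)\le2$. Therefore (4) implies

$$
n\cdot x(\tau_0)\ge1+\Gamma-2\varepsilon(\tau_0+\tau_0^2).
$$

For $\varepsilon=\Gamma/(4\tau_0+4\tau_0^2)$, this contradicts Objective 2. ∎

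Fix $a,\rho,I_0$. A *local rule* assigns a reserve $\mathsf R(C,\kappa)\ge0$ to a bus with data $(C,\kappa)$. It is *safe* if, on every network with $U_i=D_i+\mathsf R(C_i,\kappa_i)$, each admissible initial state and load admits an input achieving Objectives 1 and 2. Write $H(C,\kappa)$ for the rule (6).

**Corollary 1 (Least local rule).** *Under Assumptions 1 and 2, $H$ is the pointwise least safe rule in each of the following classes:*

*(i) rules with $\mathsf R(C,\kappa)/C\to0$ as $C\to\infty$, for every $\kappa$;*

*(ii) when $I_0=0$, rules with $\mathsf R(C,\kappa)\to0$ as $\kappa\to0$, for every $C$.*

*Every rule strictly above $H$ is realized by the decentralized law (17).*

*Proof.* Fix an initial state and load, and apply Theorem 1 with reserves decreasing to $H_i$. The resulting inputs have a weak-star convergent subsequence. Since (2) is linear, the states converge pointwise, and the limit satisfies both constraints. Thus $H$ is safe. It belongs to both classes, because $H=I_0$ whenever $\zeta\ge1$.

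Suppose that $\mathsf R(C,\kappa)<H(C,\kappa)$ for some $(C,\kappa)$. In case (i), join such a bus by a line of inductance $1/\kappa$ to a bus of sufficiently large capacitance. In case (ii), join it to $m$ leaves of capacitance $C$ by lines of inductance $m/\kappa$, with $m$ large. In both cases (18) holds, so $\mathsf R$ is not safe. ∎

We next return to the nonlinear loads in (1).

**Corollary 2 (Constant power loads).** *Let Assumption 1 hold, let $|z_i(t)|=v_i^o>\rho$, and let $\bar S_i$ be constant. Allow every measurable demand with $|S_i(t)-\bar S_i|\le\Delta_i$. Define*

$$
D_i^\pm=\frac23\left[\frac{\Delta_i}{v_i^o\mp\rho}\pm\frac{\rho\,|\bar S_i|}{v_i^o(v_i^o-\rho)}\right].
$$

*For the nonlinear model (1), a law of the form (17) achieves the conclusions of Theorem 1 if $U_i>D_i^++H_i$ for all $i$. Theorem 2 holds with $D^-$ in place of $D$ at every bus.*

*Proof.* Work in the d-q frame and omit the index. We have

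$$
d=g(v,S-\bar S)+\big[g(v,\bar S)-g(z,\bar S)\big].
$$

In the tube, the bracket has norm at most $\frac23\rho|\bar S|/(v^o(v^o-\rho))$. Hence $|d|\le D^+$ there. Design (17) for a slightly larger $D$. The bound $|d|\le D$ then holds on a neighbourhood of the tube, so the proof of Theorem 1 applies.

For necessity, let $m(t)$ be any prescribed unit vector. Choose $S-\bar S$ of modulus $\Delta$ such that $g(z,S-\bar S)$ points along $m$. Throughout the tube,

$$
g(v,S-\bar S)=g(z,S-\bar S)\,(z/v)^*,\qquad \operatorname{Re}(z/v)\ge\frac{v^o}{v^o+\rho}.
$$

Thus $m\cdot d\ge D^-$, whatever the controller does. The proof of Theorem 2 uses only such one-sided bounds on the loads. ∎

### B. Identical buses and wider voltage bands

Theorem 2 uses slow neighbours and counts any crossing of the tube as a failure. For light damping, neither feature is responsible for the order of the reserve. The next proof makes a tree behave like a one-way chain, in which disturbances amplify as they do in vehicle strings [14].

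**Theorem 3.** *Fix $C,\kappa,a>0$ with $\zeta=\frac a2\sqrt{C/\kappa}<1/\sqrt2$. Suppose that*

$$
U-D<\rho\sqrt{\kappa C}\left(\frac1{2\sqrt{1-\zeta^2}}-\zeta\right).\tag{19}
$$

*For every $M\ge1$, there is a tree with identical lines of ratio $a$, identical buses $(C,D,U)$ and $\kappa_i\le\kappa$ on which the following holds. For some load satisfying Assumption 2, and some admissible initial state with zero line current errors, every input with $|u_i|\le U$ gives $|e_i(t)|>M\rho$ at some bus and time.*

*Proof.* Suppose that the claim fails for some $M$. Normalize all buses using $C$ and $\kappa$, and let $\Lambda$ be the Laplacian with weights $1/(\kappa L_{ik})$.

Let $G(\tau)$ be the real matrix that maps $x(0)$ to $x(\tau)$ in the unforced system with $y(0)=0$. It is also the impulse response from $\hat u-\hat d$ to $x$. Its Laplace transform is

$$
\tilde G(s)=(s+2\zeta)\big(s(s+2\zeta)I+\Lambda\big)^{-1}.
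$$

Put $A_i(\tau)=\sum_k|G_{ik}(\tau)|$ and $\mu=(\hat U-\hat D)_+$. For fixed $i$, $\tau$ and a unit vector $n$, choose

$$
x_k(0)=\operatorname{sign}(G_{ik}(\tau))\,n,\qquad \hat d_k(\tau')=-\hat D\operatorname{sign}(G_{ik}(\tau-\tau'))\,n .
$$

Some input keeps $|x_i(\tau)|\le M$, so $A_i(\tau)\le M+\mu\int_0^\tau A_i$. Grönwall's inequality gives $A_i(\tau)\le Me^{\mu\tau}$. Hence, on every tree in the stated class,

$$
\|\tilde G(s)\|_{\infty\to\infty}\le\frac M{\operatorname{Re}s-\mu}\qquad(\operatorname{Re}s>\mu).\tag{20}
$$

Let $r=\sqrt{1-\zeta^2}$. Since $r^2>1/2$, there is $s_0$ with $|s_0|=r$ and $\operatorname{Re}s_0=1/(2r)$. Set $s=s_0-\zeta$. Then $\operatorname{Re}s>\mu$ by (19), and

$$
c=s^2+2\zeta s+1=s_0^2+|s_0|^2=s_0/r
$$

has modulus one.

Take the $m$-ary tree of depth $m$, with every inductance equal to $(m+1)/\kappa$. At depth $l$, assign the value $f_l=(1-l/m)c^l$. At an interior depth, the entry of $(s(s+2\zeta)I+\Lambda)f$ is

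$$
cf_l-f_{l+1}+\frac{f_{l+1}-f_{l-1}}{m+1}.
$$

At the root, the same formula holds with $f_{-1}=f_0$. At a leaf, the entry is $-f_{m-1}/(m+1)$. All entries therefore have modulus at most $3/m$, whereas $f_0=1$.

It follows that $\|\tilde G(s)\|_{\infty\to\infty}\ge m|s+2\zeta|/3$. This contradicts (20) for large $m$. ∎

As $\zeta\to0$, the constant in (19) tends to $1/2$, while $h(\zeta,0)\to2/\sqrt3$. In this limit, permitting any fixed overshoot reduces a network-independent reserve by a factor of at most $4/\sqrt3$.

### C. Unequal line ratios

Without Assumption 1, we have $J_i=\sum_kJ_{ik}$, where

$$
\dot J_{ik}=-a_{ik}J_{ik}+(e_k-e_i)/L_{ik},\qquad a_{ik}=R_{ik}/L_{ik}>0 .
$$

Part (a) below uses the RL counterpart of the known fact that passive RC networks can amplify voltage [15].

**Proposition 2.** *Consider initial states with $|e_i(0)|\le\rho$ and zero line current errors.*

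*(a) Let $a_1>a_2>0$ and $c>0$. There is a network using only these two ratios on which Objectives 1 and 2 are infeasible from some such state, with $d=0$ and $U_i=c\rho\sqrt{\kappa_iC_i}$.*

*(b) For arbitrary ratios and any common time $t_f>0$, the reserves $\rho\max\{C_i/t_f,\ \kappa_it_f\}$ suffice for Objectives 1 and 2 under Assumption 2. They are realized by a decentralized time-varying law that measures the total output current.*

*Proof.* (a) Take two terminal buses $P,Q$ and buses $1,\dots,m$. Connect the path $P,1,\dots,m$ by lines of inductance $1$ and ratio $a_1$. Connect each of $1,\dots,m$ to $Q$ by a line of inductance $1/K$ and ratio $a_2$.

Give the terminals capacitance $1/\epsilon$ and the other buses capacitance $\epsilon$. Start from $e_P=\rho n$, $e_Q=-\rho n$ and zero errors elsewhere, where $n$ is a unit vector.

Suppose that the objectives are feasible for all $m,K,\epsilon$. Then $f_k=n\cdot e_k+\rho$ lies in $[0,2\rho]$, so its Laplace transform $\tilde f_k(s)$ is nonincreasing for $s>0$.

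Let $\epsilon\to0$. At the terminals, $U_k/C_k\to0$ and the line currents stay bounded. Hence $\tilde f_P\to2\rho/s$ and $\tilde f_Q\to0$. At the other buses, the transforms of the input and of the capacitor current tend to zero. Thus $(\tilde f_1,\dots,\tilde f_m)$ converges to the solution of

$$
(KI+\theta\Lambda_m)\tilde f=\frac{2\rho\theta}s(1,0,\dots,0)^\top,\qquad \theta(s)=\frac{s+a_2}{s+a_1}.
$$

Here $\Lambda_m$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. By Cramer's rule,

$$
\tilde f_m(s)=\frac{2\rho\,\theta^m}{s\det(KI+\theta\Lambda_m)} .
$$

Multiplying by $K^m$ and letting $K\to\infty$ shows that $\theta(s)^m/s$ is nonincreasing for every $m$. But $\theta$ is strictly increasing, so $(\theta(2)/\theta(1))^m>2$ for large $m$. This is a contradiction.

(b) Apply $u_i=d_i-J_i-C_ie_i(0)/t_f$ until $t_f$, and $u_i=d_i-J_i$ afterwards. Then $e_i(t)=(1-t/t_f)_+\,e_i(0)$, so Objective 2 holds. The line equations give

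$$
-J_i(t)=\sum_kc_{ik}(t)\big(e_i(0)-e_k(0)\big),\qquad 0\le c_{ik}(t)\le\frac{t_f}{2L_{ik}} .
$$

Put $c_i=\sum_kc_{ik}\le\kappa_it_f/2$. Before $t_f$,

$$
|u_i-d_i|\le\rho\big(|c_i-C_i/t_f|+c_i\big)\le\rho\max\{C_i/t_f,\ 2c_i\}.
$$

Afterwards, $|u_i-d_i|\le2\rho c_i$. This proves Objective 1. ∎

**Remark 1.** Consider all networks with $C_i=C$, $\kappa_i\le\kappa$ and arbitrary positive ratios, started with zero line current errors. Their least common reserve lies between $\frac12\rho\sqrt{\kappa C}$ and $\rho\sqrt{\kappa C}$. This follows from Theorem 3 with $a\to0$, and from part (b) with $t_f=\sqrt{C/\kappa}$.

Part (b) also shows why Corollary 1 needs a growth condition. By over-rating the slow buses, a rule can fall below $H$ at other buses.

## VII. Illustrative Example

Evaluating (5) for nominal initial line currents gives the following values.

| $\zeta$ | $0$ | $0.1$ | $0.2$ | $0.5$ | $\ge1$ |
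|---|---|---|---|---|---|
| $h(\zeta,0)$ | $1.155$ | $0.917$ | $0.704$ | $0.229$ | $0$ |

The proof of Proposition 1 permits $\zeta'=0$ whenever $\mu>h(0,\beta)$. Hence, for every $a>0$, Theorem 1 also holds under the closed-form condition

$$
U_i>D_i+\frac{I_0+2\sqrt{I_0^2+3\rho^2\kappa_iC_i}}3 .\tag{21}
$$

By Lemma 1, this condition becomes exact as $a\to0$.

### A. The critical transient

Consider the limiting case $\zeta=0$ and $d=0$ of (3), with $x(0)=-1$, $y(0)=0$ and $w\equiv1$. The neighbours pull the bus across the whole tube. The input $\hat u=2/\sqrt3$ gives

$$
x(\tau)=1-2\cos\tau+\tfrac2{\sqrt3}\sin\tau .
$$

At $\tau=\pi/3$, the state reaches $x=1$ and $y=2/\sqrt3$. Reversing the input then holds it there. The optimal action thus drives the voltage *towards* the threatened boundary, because this shortens the time during which the line current builds up.

A controller that waits until the boundary is reached meets $y=2$. The proportional law $\hat u=-\hat Kx$, which has the form used in [1], gives $x''+\hat Kx'+x=1$. It overshoots unless $\hat K\ge2$, so it also draws a normalized current of at least $2$. Both need at least $\sqrt3$ times the optimal reserve.

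### B. Sizing an inverter

Take $C=150\ \mu\mathrm F$, $v^o=110$ V, $|\bar S|=781$ VA and $\Delta=640$ VA, following the data in [1]. Let $I_0=0$.

With five lines of $0.2$ H and $\rho=\sqrt2$ V, which are on the scale of that example, the reserve in (21) is about $0.1$ A. The load term dominates.

With three short cables of $0.15$ mH and $\rho=11$ V, we have $Y=\sqrt3$ S. The reserve is $22$ A in the lossless limit and about $17.5$ A at $\zeta=0.1$. By comparison, $D^-\approx3.0$ A and $D^+\approx4.8$ A. In this case the energy stored in the lines determines most of the required feedback current.

## VIII. Conclusions

For current-source inverters on lines of equal $R/L$ ratio, (6) is the least local reserve that enforces a voltage tube on every network, among rules that grow sublinearly in the capacitance. A static decentralized barrier controller works arbitrarily close to this limit, so centralization and load forecasts offer no saving in the worst case. A particular network may need less. For CPLs, the remaining gap in the threshold is the explicit load term $D_i^+-D_i^-$.

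The optimal transient reverses the current on the time scale $1/\Omega_i$, so the cost of a finite current-loop bandwidth is a natural next question. The exact reserve for unequal line ratios also remains open. Proposition 2 shows that it cannot be bounded by a fixed multiple of $\rho\sqrt{\kappa_iC_i}$.
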